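\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}

\newcommand{\lam}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Trackability by Teams with Imprecise Localization:\\
The Plane versus Higher Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Suppose that $k$ trackers chase a target through unobstructed Euclidean space,
and that each sees the target with an adversarial error of up to $1/\lam$ times
its distance. Klein and Suri showed that a lone tracker as fast as the target
falls behind linearly in time, and that it needs a speed advantage depending on
$\lam$ to keep up. We ask whether teamwork can replace speed. For deterministic
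trackers, the answer depends on the dimension. In the plane, for every
$\beta>1/4$ and all sufficiently large $\lam$, three trackers as fast as the
target can stay within distance $O(t^{\beta})$ of it. Once $\lam$ exceeds an
absolute constant, three trackers with any speed advantage, however small, can
capture it. Neither the number three nor, for three trackers, the exponent $1/4$
can be lowered. In three or more dimensions, for every $k$ and every finite
$\lam$, the target can gain distance linearly. This holds even if it starts
surrounded and the trackers have a small speed advantage depending on $k$ and
$\lam$.
\end{abstract}

\section{Introduction}

Pursuit-evasion theory offers two standard ways to strengthen the pursuing side:
make the pursuer faster, or add pursuers. With perfect sensing, both are well
understood in open space. Any speed advantage lets a single pursuer capture the
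evader. At equal speeds, a team captures exactly when the evader starts in the
interior of its convex hull~\cite{jankovic,pshenichnyi,rado}. An evader with any
speed advantage escapes every finite team, as Chernous'ko proved~\cite{chernousko};
see also Abrahamsen et al.~\cite{ahrw}.

Much less is known when the sensing errors are adversarial. Rote~\cite{rote}
proved that bounded absolute error costs an equally fast tracker a distance of
$\Theta(t^{1/3})$ in time $t$. Errors proportional to the distance were
considered by Kuntsevich and Kuntsevich~\cite{kuntsevich} and by Klein and
Suri~\cite{ks}, whose paper is our starting point. For relative error $1/\lam$,
Klein and Suri showed that the optimal loss is $\Theta(t/\lam^2)$. They also
bounded the speed needed to cancel this loss, which for large $\lam$ is
$1+\Theta(\lam^{-2})$ times the target's. Vander Hook and Isler~\cite{vhi}
studied the related model of uncertain bearings. All of these results concern a
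single tracker.

\paragraph{Motivation and the Problem Statement.}
Klein and Suri treat speed as one of several possible remedies for noise. We
study the other classical remedy, a larger team. Extra trackers need not supply
extra information, because the adversary can show all of them the same false
location. Any benefit has to come from their positions.

A target $Q$ of speed at most $1$ and trackers $P_1,\dots,P_k$ of speed at most
$\sigma\ge1$ move in continuous time in $\mathbb R^d$. Tracker $j$ receives
reports $\tilde Q_j(t)$, which are \emph{legal} if
\[
  |\tilde Q_j(t)-Q(t)|\;\le\;\frac{|P_j(t)-Q(t)|}{\lam},\qquad 1\le\lam<\infty .
\]
The trackers know one another's positions and share their reports. A
\emph{strategy} is a deterministic rule that computes their positions at time
$t$ from their initial positions and the reports received before $t$. Performance
is measured by
\[
  D(t)=\min_j|P_j(t)-Q(t)| .
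\]
We assume $D(0)>0$, and the game ends in \emph{capture} if $D(t)=0$. As
in~\cite{ks}, the analysis is worst-case. The trackers \emph{guarantee} an outcome
if some strategy achieves it for all target paths and legal reports. The target
can \emph{force} an outcome if, against every strategy, some path and legal
reports achieve it.

\paragraph{Our Results.}
In the plane, a team of three removes the linear loss, provided that the sensors
are accurate enough. For every $\beta>1/4$ and $\lam\ge\lam_0(\beta)$, three
trackers with $\sigma=1$ can guarantee $D(t)=O(t^\beta)$
(Theorem~\ref{thm:upper}). The speed threshold disappears as well: if $\lam$
exceeds an absolute constant, three trackers can guarantee capture for
\emph{every} $\sigma>1$ (Theorem~\ref{thm:speed}).

These results are sharp in two respects. For every $\lam$, the target can force
linear growth against two trackers, even slightly faster ones
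(Theorem~\ref{thm:two}). Against three equally fast trackers, a target that starts
outside their convex hull can force a distance of $\Omega(t^{1/4})$ by time $t$.
From such a start, no finite equally fast team can guarantee a fixed bound on the
distance (Theorem~\ref{thm:quarter}).

In dimension $d\ge3$, no team size is enough. For every $k$ and $\lam$ there is a
$c>0$ such that the target can force $D(t)\ge c\,(D(0)+t)$ from every initial
position, even when $\sigma=1+c$ (Theorem~\ref{thm:space}). In particular, the
convex hull criterion for capture fails in these dimensions under arbitrarily
small relative error. By comparison, the single-tracker bounds of~\cite{ks} are
the same in all dimensions $d\ge2$.

Several ingredients come from earlier work. Hiding two diverging paths behind one
sequence of reports is the lower bound device of~\cite{rote,ks}. Dealing with
pursuers one at a time, at rapidly decreasing scales, is the method used for fast
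evaders in~\cite{chernousko,ahrw}. Our capture routine is a noise-tolerant relative
of parallel pursuit~\cite{pshenichnyi}, and steering by a simulated guide point is
standard in differential games~\cite{krasovskii}. All proofs are self-contained.

\paragraph{Organization.}
Section~\ref{sec:upper} gives the strategy for three trackers, and
Section~\ref{sec:speed} applies it to faster trackers. The planar lower bounds are
in Section~\ref{sec:lower}, and the result for higher dimensions is in
Section~\ref{sec:space}. Section~\ref{sec:conclusion} lists open problems.

\section{Tracking in the Plane with Three Trackers}
\label{sec:upper}

The team consists of two \emph{flankers} and a \emph{scout}. The scout stays
fairly close behind the target and supplies accurate reports. The flankers move
apart very slowly and react only weakly to these reports, so that the noise costs
them a bounded distance over all time. The target can shake off the scout only by
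swerving, but swerving costs forward progress and drops it behind the segment
joining the flankers. If this happens, the team surrounds and captures it.

In this section $\sigma=1$ and we identify the plane with $\mathbb C$. All claims
refer to the time before capture, and statements about derivatives hold almost
everywhere.

Let $\eps\le1/100$ and $\lam\ge3/\eps$. After reading its sensor, tracker $j$ holds
the value for time $\eps|\tilde Q_j-P_j|/3$ and then reads again. Call the held
value $q_j(t)$. If the true distance at a reading is $\rho$, then until the next
reading the error is at most $0.7\eps\rho$ and the distance is at least $0.9\rho$.
Hence, at all times,
\begin{equation}\label{eq:estimate}
  |q_j-Q|\le\eps\,|P_j-Q| .
\end{equation}
Readings can accumulate only at capture. Thus $q_j$ is piecewise constant and
right-continuous, and the differential equations below are well posed.

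\subsection{Capturing a Well-Surrounded Target}

Let $\tau\le1/100$ be a small absolute constant, to be fixed in
Lemma~\ref{lem:capture}, and assume $\eps\le\tau^2$. Given a tracker $P$ and a unit
vector $e$, write $P-Q=(r+iy)e$ and $\xi=y/r$. We say that $P$ is \emph{in the
wedge of $e$} if $r>0$ and $|\xi|<\tau$. In that case, the slope $\tilde\xi$
computed from the tracker's estimate in place of $Q$ satisfies
$|\tilde\xi-\xi|\le2\eps$. Let $\chi$ be the odd function that is $0$ on
$[0,\tau/4]$, is $1$ on $[\tau/2,\infty)$, and is linear in between.

\begin{algorithm}[{\sc Guard}$(e)$]
Put $s=\chi(\tilde\xi)$ and move with velocity
\[
  P'=-(1-|s|)\,e+\frac{\tau|s|-is}{\sqrt{1+\tau^2}}\,e .
\]
\end{algorithm}

This velocity has length at most $1$. Its component perpendicular to $e$ is either
zero or directed toward the target. If $|\xi|\le\tau/8$, then $P'=-e$, so $r$ does
not increase.

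\begin{lemma}\label{lem:guard}
A tracker that starts in the wedge of $e$ and runs {\sc Guard}$(e)$ stays in it.
Moreover, there is a function $N$ of $P-Q$, within a factor $2$ of $|P-Q|$, such
that
\[
  N'\le-u_1-\tfrac12(1-|u_2|)+O(\tau),\qquad\text{where }Q'=(u_1+iu_2)e .
\]
\end{lemma}

\begin{proof}
While $\xi\ge3\tau/4$, the tracker moves at unit speed in direction $(\tau-i)e$, so
$\tau r-y=\ip{P-Q}{(\tau-i)e}$ does not decrease. Hence $\xi$ cannot reach $\tau$
while $r>0$, and by symmetry it cannot reach $-\tau$. Reaching the apex of the
wedge is capture.

Let $G(\xi)=\int_0^\xi\chi$, which lies in $[0,\tau]$, and let $N=r(1+G(\xi))$. Then
\[
  N'=\bigl(1+G(\xi)-\xi\chi(\xi)\bigr)r'+\chi(\xi)\,y' .
\]
Here $r'=-(1-|s|)-u_1+O(\tau)$ and $y'=-s-u_2+O(\tau)$. Also
$|\chi(\xi)-s|\le8\eps/\tau\le8\tau$. Therefore
\[
  N'\le-u_1-1+|s|(1+|u_2|)-s^2+O(\tau)\le-u_1-1+\tfrac14(1+|u_2|)^2+O(\tau),
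\]
and $(1+|u_2|)^2\le2(1+|u_2|)$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:capture}
Let $e_1,e_2,e_3$ divide the unit circle into arcs of at most $140^\circ$. If each
$P_j$ starts in the wedge of $e_j$ and runs {\sc Guard}$(e_j)$, then the target is
captured in finite time. Until then, $\max_j|P_j-Q|$ grows by at most an absolute
constant factor.
\end{lemma}

\begin{proof}
Each arc is at least $80^\circ$. Let $\mu_j\in[0.6,1]$ be the sine of the arc
opposite $e_j$, so that $\sum_j\mu_je_j=0$. Add the inequalities of
Lemma~\ref{lem:guard} with weights $\mu_j$. The terms $u_1=\ip{Q'}{e_j}$ cancel. The
lines spanned by $e_1$ and $e_2$ meet at an angle of at least $40^\circ$, so
$|u_2|\le\cos20^\circ$ for at least one tracker. Thus
\[
  \Bigl(\sum_j\mu_jN_j\Bigr)'\le-0.3\,(1-\cos20^\circ)+O(\tau).
\]
We fix $\tau$ so that the right side is at most $-1/100$. Both claims follow.
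\end{proof}

\subsection{Getting into Formation}

The next lemma lets the team adopt any formation that lies strictly on one side
of the target, up to rotation and scaling.

\begin{lemma}\label{lem:form}
Let $0<\omega\le1$, and let $c_1,c_2,c_3\in\mathbb C$ satisfy
$\operatorname{Re}c_j\le-\omega$ and $|c_j|\le2$. Suppose that $\eps$ is small enough
in terms of $\omega$, and that all trackers start within distance $\rho$ of the
target. Then, in time $O_\omega(\rho)$, they can reach positions $Z+zc_j$, where $Z$
and $z\neq0$ are known to them, $|z|=O_\omega(\rho)$, and $|Z-Q|\le\omega|z|$.
\end{lemma}

\begin{proof}
The trackers first gather at $P_1$, which takes time at most $2\rho$. Set $Z=q_1$
and $z=q_1-P_1$, and scale space and time so that $|z|=1$. Put
$p=\frac\omega4\exp(-6/\omega)$ and $T=6/(p\omega)$.

For the next $T$ time units, the guide point $Z$ moves at unit speed toward the
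current $q_1$, and waits whenever it is there. The vector $z$ obeys $z'=p|z|Z'$.
Tracker $j$ occupies $Z+zc_j(t)$, where $c_j(t)$ moves uniformly along the segment
from $-1$ to $c_j$. Then $|\ln|z||\le6/\omega$, so $s=p|z|\le\omega/4$. Also
$|c_j'|\le p\omega/2$. The motion is feasible because
\[
  |P_j'|=|(1+sc_j(t))Z'+zc_j'|\le\sqrt{1-2s\omega+4s^2}+\frac{s\omega}2
  \le\sqrt{1-s\omega}+\frac{s\omega}2\le1 .
\]

Throughout, $|q_1-Q|\le\nu:=\eps(2+2T)$, and we may assume $\nu<1$. Whenever
$|Z-Q|\ge\sqrt\nu$, the guide moves at unit speed, and the angle between $Z'$ and
$Q-Z$ is at most $\arcsin\sqrt\nu$. At such times $|Z-Q|'\le1-\sqrt{1-\nu}\le\nu$.
Hence $|Z-Q|\le\sqrt\nu+\nu T$, which is at most $\omega\exp(-6/\omega)\le\omega|z|$
for small $\eps$.
\end{proof}

\subsection{The Sweep}

Fix $K=10/\tau$ and $\gamma\in(0,1/8]$. We then choose a large constant $a_0$, and
finally a small $\eps$. The constants hidden in $O(\cdot)$ in this subsection are
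absolute.

The team maintains a point $F$, a unit vector $e$, and a half-width $a\ge a_0$. The
flankers stand at $F_\pm=F\pm iae$. The scout is $S$, and $q$ is its estimate of the
target. Every point $X$ has moving coordinates given by $X=F+(x_X+iy_X)e$. Define
\[
  b=a^\gamma,\qquad L=2b\ln a,\qquad\kappa=a^{4\gamma-3},\qquad
  M=a^{\gamma/10},\qquad E=L^2/a^4 .
\]
For large $a_0$ we have $KL\le a$, and in particular $L\le a/100$. Let $L_0$ be the
value of $L$ at $a=a_0$.

To initialize, apply Lemma~\ref{lem:form} with $\omega=1/(100a_0)$, using
$-\omega\pm i$ for the flankers and $-\omega-KL_0/a_0$ for the scout. Rescale so that
$|z|=a_0$, restart the clock, and set $ae=z$ and $F=Z-\omega z$. At time $0$ we then
have
\begin{equation}\label{eq:init}
  |Q-F|\le1/50,\qquad x_S=-KL_0,\qquad y_S=0 .
\end{equation}

\paragraph{Box Condition.}
$|y_q|<a/2$, \quad $|x_q|<L$, \quad $|y_q-y_S|<L$, \quad and \quad $|x_S+KL|<L$.

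\begin{algorithm}[{\sc Sweep}]
As long as the Box Condition holds, put
\[
  v=\frac{y_q}{a^2},\qquad w=\frac1{a^2}\sinh\frac{y_q-y_S}{b},\qquad
  n=\bigl(\sqrt{1-v^2}+iv\bigr)e ,
\]
and move according to
\[
  F'=\sqrt{1-\kappa^2}\;n,\qquad(ae)'=\kappa n,\qquad
  S'=\Bigl(\sqrt{1-(v+w)^2}-KL'+i(v+w)\Bigr)e .
\]
\end{algorithm}

The flankers have velocities $(\sqrt{1-\kappa^2}\pm i\kappa)n$, of unit length. The
Box Condition gives $|v|\le1/(2a)$ and $|w|\le1/2$. Also
$a'=\kappa\sqrt{1-v^2}\in[\kappa/2,\kappa]$, so $0\le KL'\le1/2$ for large $a_0$. Hence
the scout's speed is at most $1$.

For small $\eps$, the Box Condition holds at time $0$. Let $t_1\le\infty$ be the first
time at which it fails. Before $t_1$ we have $|q-S|\le(K+3)L$, and so
$|Q-S|\le2(K+3)L$. The latter bound persists at $t_1$ by continuity. Taking
$\eps\le\gamma/(40(K+3))$, we obtain, up to and including time $t_1$,
\begin{gather}
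  |q-Q|\le\gamma L/20=b\ln M, \label{eq:noise}\\
  |y_Q|\le a/2+L,\quad|x_Q|\le2L,\quad|y_Q-y_S|\le2L,\quad|x_S+KL|\le L.\label{eq:box}
\end{gather}
The quantity $E$ will bound the rate at which errors accumulate. Its integral is
as small as we wish, since
\begin{equation}\label{eq:E}
  \int_0^{t_1}E\,dt\le8\int_{a_0}^\infty a^{-1-2\gamma}\ln^2a\;da\;\longrightarrow\;0
  \qquad(a_0\to\infty).
\end{equation}
We measure forward progress by the potential
\[
  \Phi_X=x_X+\frac{y_X^2}{2a^2}.
\]

\begin{lemma}\label{lem:potential}
Let $X\in\{Q,S\}$ have velocity $(u_1+iu_2)e$, and put $v_X=y_X/a^2$. Before $t_1$
we have $\Phi_X'=-g_X+O(E)$, where
\[
  g_X=\Bigl(1-u_1-\frac{u_2^2}2\Bigr)+\frac{(u_2-v_X)^2}2
     =\frac{1-|X'|^2}2+\frac{(1-u_1)^2}2+\frac{(u_2-v_X)^2}2\;\ge\;0 .
\]
\end{lemma}

\begin{proof}
The frame rotates with angular velocity $\Omega=\kappa v/a$. Therefore
\begin{equation}\label{eq:motion}
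  x_X'=u_1-\sqrt{1-\kappa^2}\sqrt{1-v^2}+\Omega y_X,\qquad
  y_X'=u_2-\sqrt{1-\kappa^2}\,v-\Omega x_X ,
\end{equation}
and $\Phi_X'=x_X'+v_Xy_X'-v_Xy_Xa'/a$. We know that $\kappa\le a^{-2}$, that
$|v|,|v_X|\le1/a$, that $|v-v_X|\le L/a^2$, and that $x_X=O(L)$. It follows that
$v_X\Omega x_X=O(E)$, and that
\[
  \Omega y_X-\frac{v_Xy_Xa'}a=\frac{\kappa y_X}a\Bigl(v-v_X\sqrt{1-v^2}\Bigr)=O(E).
\]
Since $\kappa^2,v^4\le E$, the remaining terms give
\[
  \Phi_X'=u_1-1+\frac{v^2}2+v_X(u_2-v)+O(E)=-g_X+\frac{(v-v_X)^2}2+O(E).
\]
Finally, $(v-v_X)^2\le E$.
\end{proof}

Call $W(t)=\int_0^tg_Q$ the target's \emph{waste}. By \eqref{eq:init}, \eqref{eq:E}
and Lemma~\ref{lem:potential}, for large $a_0$,
\begin{equation}\label{eq:waste}
  |\Phi_Q(t)+W(t)|\le1/20\qquad(t\le t_1).
\end{equation}
The next lemma is the heart of the upper bound. However the sweep ends, the target
is then behind the flankers.

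\begin{lemma}\label{lem:behind}
If $t_1<\infty$, then $x_Q(t_1)\le-1/20$.
\end{lemma}

\begin{proof}
If $W(t_1)\ge1$, the claim follows from \eqref{eq:waste}. If $|y_q|\ge a/2$ at $t_1$,
then $|y_Q|\ge0.49a$, and \eqref{eq:waste} gives $x_Q\le0.05-0.12$. It therefore
suffices to show that, when $W(t_1)<1$, the last three inequalities of the Box
Condition still hold at $t_1$.

\emph{The inequality for $x_q$.} By \eqref{eq:box} and \eqref{eq:waste} we have
$|x_Q|\le2$. So $|x_q|<L$ by \eqref{eq:noise}.

\emph{The inequality for $y_q-y_S$.} Put $\delta=y_Q-y_S$ and $\tilde\delta=y_q-y_S$.
By \eqref{eq:motion}, $\delta'=\varphi-w$, where
\[
  \varphi=u_2-v-\Omega(x_Q-x_S)=u_2-v_Q+O(L/a^2)
\]
and $u_2$ refers to the target. Thus $\varphi^2\le4g_Q+O(E)$, and
$\int_0^{t_1}\varphi^2\le5$. Define
\[
  \psi=\frac1{a^2}\sinh\frac\delta b,\qquad
  \Lambda=\frac b{a^2}\Bigl(\cosh\frac\delta b-1\Bigr).
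\]
For fixed $\delta$, the function $\Lambda$ is nonincreasing in $a$ and in $b$, both of
which increase with time. Hence $\Lambda'\le\psi(\varphi-w)$.

Next we compare $w$ with $\psi$, using $|\tilde\delta-\delta|\le b\ln M$. If
$|\delta|\ge b(1+\ln M)$, then $\delta$ and $\tilde\delta$ have the same sign and
absolute value at least $b$. Since $\frac14\exp s\le\sinh s\le\frac12\exp s$ for
$s\ge1$, we get $1/(2M)\le w/\psi\le2M$. Otherwise, $|\psi|$ and $|w|$ are both at
most $2M^2/a^2\le\sqrt E$. In either case,
\[
  \psi w\ge\frac{\psi^2}{2M}-2E,\qquad w^2\le4M^2\psi^2+E .
\]
Together with $\psi\varphi\le M\varphi^2+\psi^2/(4M)$, this yields
$\Lambda'+\psi^2/(4M)\le M\varphi^2+2E$. Let $M_1=M(t_1)$, the largest value of $M$.
As $\Lambda(0)$ and $\int E$ are small, integration gives
\begin{equation}\label{eq:energy}
  \Lambda(t_1)+\frac1{4M_1}\int_0^{t_1}\psi^2\le6M_1,
  \qquad\text{and hence}\qquad\int_0^{t_1}w^2=O(M_1^4).
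\end{equation}
At time $t_1$ we conclude that
\[
  \exp\frac{|\tilde\delta|}b\le2M_1\cosh\frac\delta b\le\frac{14M_1^2a^2}b<a^2 ,
\]
because $M_1^2/b=a^{-4\gamma/5}$ and $a_0$ is large. This says that $|\tilde\delta|<L$.

\emph{The inequality for $x_S$.} Substituting the scout's velocity into
Lemma~\ref{lem:potential} gives
\[
  g_S=KL'+O\bigl((v+w)^4\bigr)+\tfrac12(w+v-v_S)^2=KL'+O(w^2+E).
\]
So $\Phi_S+KL$ starts at $0$ and has derivative $O(w^2+E)$. By \eqref{eq:energy} and
$|y_S|\le a$, at time $t_1$ we have $|x_S+KL|=O(M_1^4)=O(a^{2\gamma/5})$. This is less
than $L$ for large $a_0$.
\end{proof}

\subsection{Closing In and the Upper Bound}

When the sweep ends, the flankers are ahead of the target, but possibly by very
little. They now convert this lead into a wide angle. Freeze $a$, $e$ and the
coordinate system at their values at time $t_1$.

\begin{algorithm}[{\sc Close}]
With $p=1/(40a)$, the flanker $F_\pm$ moves with velocity $(\sqrt{1-p^2}\mp ip)e$,
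and the scout runs {\sc Guard}$(-e)$. Let $e_\pm$ be the direction of $F_\pm-q_\pm$,
where $q_\pm$ is that flanker's own estimate. Stop as soon as $e_+$ or $e_-$ is
within $45^\circ$ of $e$.
\end{algorithm}

\begin{lemma}\label{lem:close}
{\sc Close} stops in finite time, and the trackers then satisfy the hypothesis of
Lemma~\ref{lem:capture} for the directions $e_+,e_-,-e$. Until then, all three are
within distance $O(a)$ of the target.
\end{lemma}

\begin{proof}
The flankers would meet after time $40a^2$. In that time their lead in direction
$e$ drops by at most $40a^2p^2=1/40$, so it stays positive by
Lemma~\ref{lem:behind}. By \eqref{eq:estimate}, each $e_\pm$ is within $1^\circ$ of the
direction of $F_\pm-Q$. By \eqref{eq:box}, the target starts laterally between the
flankers, and both true directions make angles of more than $46^\circ$ with $e$.

Up to and including the stopping time, these angles therefore lie in
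$[44^\circ,90^\circ)$. So the target stays strictly between the flankers in the
lateral coordinate, and the procedure stops before they meet. Their distances to
the target are at most $2a/\sin44^\circ$.

By \eqref{eq:box}, the scout starts in the wedge of $-e$, since $2/(K-3)<\tau$. It
stays there by Lemma~\ref{lem:guard}. It moves laterally only toward the target, so
its lateral coordinate stays in $[-a,a]$. Whenever it is at least $16a/\tau$ behind
the target, we thus have $|\xi|\le\tau/8$, and it falls no further behind. Its
distance is therefore $O(a)$.

At the stopping time, each $F_\pm$ is in the wedge of $e_\pm$ by
\eqref{eq:estimate}. The vectors $e_+$ and $e_-$ lie on opposite sides of $e$, at
angles in $[43^\circ,91^\circ]$, and one of these angles is at most $45^\circ$. So all
three arcs are at most $137^\circ$.
\end{proof}

\begin{theorem}\label{thm:upper}
For every $\beta\in(1/4,1)$ there are constants $\lam_0$ and $C$ with the following
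property. Let $d=2$, $\sigma=1$ and $\lam\ge\lam_0$. Three trackers that start within
distance $\rho$ of the target can guarantee that, for as long as it is not captured,
\[
  \max_j|P_j(t)-Q(t)|\;\le\;C\rho^{1-\beta}(\rho+t)^\beta .
\]
\end{theorem}

\begin{proof}
Choose $\gamma$ with $1/(4-4\gamma)\le\beta$, choose $a_0$ and $\eps$ as above, and let
$\lam_0=3/\eps$. Constants may now depend on $\beta$. The trackers get into formation
and run {\sc Sweep}. If it ends, they run {\sc Close} and then apply
Lemma~\ref{lem:capture}.

Getting into formation takes time $O(\rho)$, and the rescaled unit of length is
$O(\rho)$. In the rescaled units, all distances during the sweep are $O(a)$ by
\eqref{eq:box}. Afterwards they are $O(a(t_1))$ by Lemmas~\ref{lem:close}
and~\ref{lem:capture}. Finally, $a'\le a^{4\gamma-3}$ gives
$a^{4-4\gamma}\le a_0^{4-4\gamma}+4t$, so $a=O((1+t)^\beta)$. Returning to the original
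units proves the bound.
\end{proof}

\section{Trackability with a Faster Team}
\label{sec:speed}

A lone tracker needs a speed advantage of order $\lam^{-2}$ just to keep
up~\cite{ks}. Three trackers with accurate enough sensors have no such threshold.

\begin{theorem}\label{thm:speed}
There is an absolute constant $\lam_1$ such that, for all $\lam\ge\lam_1$ and all
$\sigma>1$, three trackers in the plane can guarantee capture in finite time from
every initial position.
\end{theorem}

\begin{proof}
Rescale time so that the trackers have speed $1$ and the target has speed at most
$1/\sigma$. Use the strategy of Theorem~\ref{thm:upper} with $\gamma=1/8$. During the
sweep, Lemma~\ref{lem:potential} gives $g_Q\ge(1-\sigma^{-2})/2$. By \eqref{eq:box} and
\eqref{eq:waste},
\[
  \tfrac12(1-\sigma^{-2})\,t\le W(t)\le\tfrac1{20}-x_Q\le\tfrac1{20}+2L .
\]
Since $L\le a=O((1+t)^{2/7})$, the sweep must end. Lemmas~\ref{lem:close}
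and~\ref{lem:capture} then give capture.
\end{proof}

\section{Target's Strategy and the Lower Bounds in the Plane}
\label{sec:lower}

From now on $\lam\ge1$ is arbitrary and $\sigma=1+\eta$ with $0\le\eta\le1$. The
auxiliary notation of Section~\ref{sec:upper} is no longer in use. The tools in
Section~\ref{sec:tools} apply in every dimension $d\ge2$.

\subsection{Forking and Scattering}
\label{sec:tools}

In all our constructions, every sensor receives the same report $\tilde Q$. It is
legal if $|\tilde Q-Q|\le D/\lam$. We may assume that a strategy is defined on all
report histories, by extending it arbitrarily. Once the reports for a time interval
are fixed, so is the team's motion. We may thus choose the target's true path in
that interval with knowledge of this motion, provided the reports are legal for it.

With common reports, any subteam also follows a deterministic strategy. Each
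distance changes at rate at most $3$, which gives the following rule.

\paragraph{Distant Trackers Rule.}
Suppose that a maneuver against a subteam lasts for time at most $s$, and starts
with some member of the subteam within distance $\rho$. If all other trackers start
at distance at least $\rho+6s$, then they never affect $D$ during the maneuver. The
maneuver is then legal against the whole team.

\medskip
The \emph{lag} of tracker $j$ in a unit direction $u$ is $\ell_j=\ip{Q-P_j}{u}$. If all
trackers in a nonempty set $B$ have positive lags in direction $u$, we define the
target's \emph{lead} over $B$ in that direction as
\[
  h=\Bigl(\sum_{j\in B}\frac1{\ell_j}\Bigr)^{-1}.
\]
Note that $h\le\ell_j\le|Q-P_j|$ for all $j\in B$, and that
$h\ge\frac1k\min_{j\in B}\ell_j$.

\begin{lemma}\label{lem:fork}
Suppose that the target has lead $h$ over $B$ in direction $u$, and that all of $B$
is within distance $A$. Let $0<r\le h$, and suppose that every tracker outside $B$ is
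at distance at least $r/2$. Put $T=100A^2/h$ and $\delta=r/(4\lam T)$, and assume
$\eta\le\delta^2/100$. Then the target can force one of the following within time $T$,
while keeping $D\ge r/2$.
\begin{enumerate}
\item[(i)] In some direction, its lead over $B$ is at least
  $h+r^2h/(32000\,k\lam^2A^2)$.
\item[(ii)] The nearest tracker outside $B$ is at a distance in $[r/2,r]$, and all
  lags of $B$ in direction $u$ are at least $3h/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Note that $T\delta\le r/4\le h/4$ and $A\le T/100$. Report the path $Q(0)+tu$ for
$0\le t<T$. Along this path, the lags of $B$ are at least $h-\eta T\ge3h/4$. If a
tracker outside $B$ comes within distance $r$ of the reported point, the target truly
follows the reported path up to the first such time. This gives~(ii).

Otherwise, take a unit vector $u^\perp$ orthogonal to $u$, and let
$u_\pm=u\cos\delta\pm u^\perp\sin\delta$. Both paths $Q(0)+tu_\pm$ stay within
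$T\delta=r/(4\lam)$ of the reports. Along either one $D\ge r/2$, so the reports are
legal for both.

Consider a tracker $P$ of $B$. Let $x=Q(0)-P(0)$, let $\ell=\ip xu$, and let
$p=P(T)-P(0)$. If the target takes direction $u_\pm$, the final lag in that direction
is
\[
  \ell^\pm=\ip x{u_\pm}-\eta T+f_\pm,\qquad\text{where }f_\pm=\sigma T-\ip p{u_\pm}\ge0 .
\]
Since $f_++f_-\ge2T(1-\cos\delta)$, one of $f_+,f_-$ is at least $T\delta^2/3$. Replace
that one by $T\delta^2/3$ and the other by $0$. This gives $\ell^\pm\ge\ell+\Delta_\pm$,
where
\[
  |\Delta_\pm|\le2A\delta\le\frac\ell2,\qquad
  \frac{\Delta_++\Delta_-}2=\frac{T\delta^2}6-\ell(1-\cos\delta)-\eta T\ge0.15\,T\delta^2 .
\]
In particular $\ell^\pm>0$. For $|\Delta|\le\ell/2$ we have
$1/(\ell+\Delta)\le1/\ell-(\Delta-2\Delta^2/\ell)/\ell^2$. Here
$2\Delta_\pm^2/\ell\le8A^2\delta^2/h=0.08\,T\delta^2$, so
\[
  \frac12\Bigl(\frac1{\ell^+}+\frac1{\ell^-}\Bigr)\le\frac1\ell-\frac{T\delta^2}{20\,\ell^2}.
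\]
Sum this over $B$, and use $\sum_B\ell_j^{-2}\ge1/(kh^2)$. With $s=T\delta^2/(20k)$, one
of the two signs gives a new lead $h^*$ such that
\[
  \frac1{h^*}\le\frac1h-\frac s{h^2}\le\frac1{h+s}.
\]
Substituting the values of $T$ and $\delta$ gives~(i).
\end{proof}

Fix $d$ and $\lam$. We say that the target \emph{scatters} $k$ trackers if for every
$A$ there is a $C$ with the following property. When $\eta\le1/C$, from any position
with $D=1$, the target can force some tracker to be farther than $A$, within time $C$
and while keeping $D\ge1/C$. We say that it \emph{escapes} $k$ trackers if there is a
$c>0$ such that, when $\eta\le c$, it can force $D(t)\ge c\,(D(0)+t)$ for all $t\ge0$
from every initial position.

\begin{lemma}\label{lem:escape}
If the target scatters $j$ trackers for every $j\le k$, then it escapes $k$ trackers.
\end{lemma}

\begin{proof}
We use induction on $k$. We first show that, for some $C$ and all small $\eta$, the
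target can pass from $D=1$ to $D\ge2$ within time $C$ while keeping $D\ge1/C$. For
$k=1$, this is scattering with $A=2$.

For $k>1$, let $c'$ be the escape constant for $k-1$ trackers, and put $s=2/c'$.
Scatter the team with $A=2+6s$. If now $D\ge2$, we are done. Otherwise, ignore a
tracker that is farther than $A$, and escape from the others for time $s$. The Distant
Trackers Rule applies, and at the end $D\ge c's=2$.

By scaling, this procedure can be repeated. If phase $m$ starts with $D=\rho_m$, then
$\rho_{m+1}\ge2\rho_m$, so the phases cover all time. Phase $m$ ends by time
$C(\rho_0+\dots+\rho_m)\le2C\rho_m$. At any time $t$ in it,
\[
  D(t)\ge\frac{\rho_m}C\ge\frac{D(0)+t}{C(1+2C)} .\qedhere
\]
\end{proof}

\subsection{The Planar Lower Bounds}

\begin{theorem}\label{thm:two}
For every $\lam\ge1$ there is a $c>0$ such that, against at most two trackers of speed
at most $1+c$ in the plane, the target can force $D(t)\ge c\,(D(0)+t)$ for all $t\ge0$,
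from every initial position.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:escape}, it suffices to scatter one or two trackers. Start with
$D=1$, and report the fixed point $Q(0)$ for time $s=1/(4\lam)$. This is legal for
every target path, since $D\ge1-3s\ge1/4$. Take a line containing the trackers'
positions at time $s$. Let $u$ be its unit normal, pointing into a closed half-plane
that contains $Q(0)$. The target moves to $Q(0)+su$, where its lead over the whole team
is at least $s/2$.

While all trackers are within distance $A$, apply Lemma~\ref{lem:fork} with $B$ the
whole team and $r=s/2$. The lead stays at least $s/2$, so $T$ is bounded above, and
$\delta$ and the gain in~(i) are bounded below, in terms of $A$ and $\lam$. Outcome~(ii)
is impossible. The lead cannot exceed $A$ while the trackers are within distance $A$.
Hence some tracker is farther than $A$ after a bounded number of applications.
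\end{proof}

For $k=3$, the next theorem shows that the exponent $1/4$ in Theorem~\ref{thm:upper}
cannot be lowered.

\begin{theorem}\label{thm:quarter}
Let $d=2$, $\sigma=1$, $\lam\ge1$ and $k\ge2$, and let the target start outside the
convex hull of the trackers. There is a $c>0$, depending on $k$, $\lam$ and the initial
position, such that for each $t>0$ the target can force $D(s)\ge c\,t^{4^{2-k}}$ at some
time $s\le t$.
\end{theorem}

\begin{proof}
The target has a positive lead over the whole team in some direction. After scaling,
this lead is at least $1$. We prove the claim for all such positions, with
$c=c(k,\lam)$, by induction on $k$. Theorem~\ref{thm:two} covers $k=2$. For bounded $t$
we can take $s=0$.

Let $k\ge3$ and $A\ge10$. While all trackers are within distance $A$, apply
Lemma~\ref{lem:fork} to the whole team with $r=h$. An application with $h\in[H,2H)$
lasts for time $O(A^2/H)$ and raises $h$ by $\Omega(H^3/A^2)$. As $H\le A$, there are
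$O(A^2/H^2)$ such applications, of total duration $O(A^4/H^3)$. Summing over
$H=1,2,4,\dots$, we find that some tracker is farther than $A$ by time $C_1A^4$, where
$C_1=C_1(k,\lam)$.

At that moment, the lead over the other $k-1$ trackers is at least $1$. If $D<A/10$,
apply the induction hypothesis to them with horizon $A/10$, as the Distant Trackers
Rule permits. In either case, the distance reaches $\Omega(A^{4^{3-k}})$ by time
$(C_1+1)A^4$. Choose $A$ so that this time equals $t$.
\end{proof}

\section{Tracking in Three or More Dimensions}
\label{sec:space}

In the plane, an accurate tracker can hold an approximate bearing from the target
indefinitely (Lemma~\ref{lem:guard}). With a third dimension this is impossible. The
directions at a given angle from an axis now contain a circle, and the target can fork
along this circle without changing the angle. We use this to push a tracker behind the
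target, in nearly any direction we choose.

\begin{lemma}\label{lem:turn}
Let $d\ge3$ and $0<\tau\le1$. There is a constant $C=C(k,\lam,\tau)\ge1$ with the
following property. Suppose that $\eta\le1/C$, that $D=\rho>0$, and that $n$ is a unit
vector. Then, within time $C\rho$ and while keeping $D\ge\rho/C$, the target can force
some tracker to have lag at least $\rho/C$ in a direction $u$ with $|u-n|\le\tau$.
\end{lemma}

\begin{proof}
We use induction on $k$. Let $C'=C(k-1,\lam,\tau)$, with $C'=1$ if $k=1$. Put
\[
  M=10C',\qquad T=\frac{128}{\tau^2},\qquad\delta=\frac1{8\lam MT},\qquad
  \alpha=\frac{\delta^2}{8T},
\]
and assume $\eta\le\min\{1/C',\alpha/(4T)\}$. Let $P_1$ be the initially nearest tracker.
Write $x=Q-P_1$, and let $\psi\in[0,\pi]$ be the angle between $x$ and $n$. Call a
position \emph{split} if another tracker is within distance $|x|/M$ of the target.

The target plays in rounds until the position is split or $\psi\le\pi/2+\tau/2$. We
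claim that a round starting with $|x|=R$ can be played so that
\begin{itemize}
\item it lasts for time at most $TR$ and keeps $D\ge R/(8M)$;
\item it ends with $R/8\le|x|\le4TR$;
\item it ends in a split position or decreases $\psi$ by at least $\alpha$.
\end{itemize}

To prove the claim, scale so that $R=1$. Write $x=n\cos\psi+m\sin\psi$, where $m$ is a
unit vector orthogonal to $n$. Since $d\ge3$, there is a unit vector $m'$ orthogonal to
both. Let $\theta=\psi-\pi/2+\alpha$. This lies in $[\tau/2,\pi/2+\alpha]$, so
$\sin\theta\ge\tau/4$. Define
\[
  u_0=n\cos\theta+m\sin\theta,\qquad
  u_\pm=n\cos\theta+(m\cos\delta\pm m'\sin\delta)\sin\theta .
\]
Each of these unit vectors makes the angle $\theta$ with $n$. Let $x^*$ denote the value
of $x$ at the end of the round. If
\begin{equation}\label{eq:turn}
  \ip{x^*}{u}\ge|x^*|\sin2\alpha\qquad\text{for some }u\in\{u_0,u_+,u_-\},
\end{equation}
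then the angle between $x^*$ and $n$ is at most $\theta+\pi/2-2\alpha=\psi-\alpha$.

Report motion at unit speed in direction $u_0$ for time $T$. Suppose first that,
somewhere along the reported path, the position is split or the distance to $P_1$ is
$1/4$. Then the target truly follows this path, and the round ends at the first such
time. The first two properties are clear. If the position is not split, then
$|x^*|=1/4$, and \eqref{eq:turn} holds because
\[
  \ip{x^*}{u_0}\ge\ip x{u_0}-\eta T=\sin\alpha-\eta T\ge\tfrac12\sin\alpha\ge|x^*|\sin2\alpha .
\]

Otherwise, all trackers stay at distance at least $1/(4M)$ from the reported point. The
straight paths in directions $u_\pm$ stay within $T\delta=1/(8\lam M)$ of it. On both
paths, therefore, $D\ge1/(8M)$, the reports are legal, and $1/8\le|x^*|\le4T$. We have
\[
  \ip x{u_\pm}\ge\sin\alpha-\frac{\delta^2}2,\qquad
  \Bigl|\frac{u_++u_-}2\Bigr|=\sqrt{1-\sin^2\theta\sin^2\delta}\le1-\frac{\tau^2\delta^2}{64}.
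\]
Let $p$ be the displacement of $P_1$ in the round. By the second inequality,
$\ip pu\le T+\eta T-2\delta^2$ for some $u\in\{u_+,u_-\}$. The target takes this
direction. Then \eqref{eq:turn} holds because
\[
  \ip{x^*}u=\ip xu+T-\ip pu\ge\delta^2=8T\alpha\ge2\alpha|x^*| .
\]
This proves the claim.

There are at most $\pi/\alpha+1$ rounds. So they take time $O(\rho)$ and keep
$D=\Theta(\rho)$, with constants depending only on $k$, $\lam$ and $\tau$. Suppose they
end with $\psi\le\pi/2+\tau/2$. Rotating $n$ toward $x$ by the angle $\min\{\tau,\psi\}$
then gives a direction in which $P_1$ has lag at least $|x|\sin(\tau/2)$, as required.
If they end in a split position, apply the induction hypothesis to the other $k-1$
trackers. The Distant Trackers Rule lets us ignore $P_1$, since $M\ge1+6C'$.
\end{proof}

We now collect the trackers behind the target one at a time. Each new tracker is
handled at so small a scale that those already collected remain behind.

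\begin{theorem}\label{thm:space}
For every $k\ge1$ and $\lam\ge1$ there is a $c>0$ with the following property. In every
dimension $d\ge3$, against $k$ trackers of speed at most $1+c$, and from every initial
position with $D(0)>0$, the target can force
\[
  D(t)\;\ge\;c\,\bigl(D(0)+t\bigr)\qquad\text{for all }t\ge0 .
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:escape}, it suffices to scatter $k$ trackers for every $k$. Fix $A$ and
start with $D=1$. All constants below depend only on $k$, $\lam$ and $A$, and $\eta$ is
taken small enough for each of the boundedly many maneuvers. Before each maneuver, we
stop if some tracker is farther than $A$. So we may assume that every maneuver starts
with all trackers within distance $A$.

We define positive constants $h_1,\dots,h_k$ in turn. Say that the target is at
\emph{level $m$} if $D\ge h_m$ and it has lead at least $h_m$ over some set $B$ of $m$
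trackers. Lemma~\ref{lem:turn}, with $\tau=1$ and any $n$, takes it to level $1$, with
$h_1=1/C(k,\lam,1)$.

Suppose that the target is at level $m<k$. Put
\[
  \tau=\frac{h_m}{4A},\qquad C=C(k-m,\lam,\tau),\qquad r=\frac{h_m}{20C}.
\]
Apply Lemma~\ref{lem:fork} repeatedly with this $B$ and $r$, for as long as outcome~(i)
occurs. At the start of each application the lead lies in $[h_m,A]$. So $T$ is bounded
above, while $\delta$ and the gain in~(i) are bounded below. After a bounded number of
applications, either we stop or outcome~(ii) occurs.

In outcome~(ii), the trackers of $B$ have lags at least $3h_m/4$ in some direction $n$,
and the nearest other tracker is at a distance in $[r/2,r]$. Apply Lemma~\ref{lem:turn}
to the $k-m$ trackers outside $B$, with this $n$ and $\tau$. The maneuver lasts for time
at most $Cr$. The Distant Trackers Rule lets us ignore $B$, since $r+6Cr\le3h_m/4$. The
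maneuver keeps $D\ge r/(2C)$, and it gives a tracker outside $B$ a lag of at least
$r/(2C)$ in a direction $u$ with $|u-n|\le\tau$. In this direction, every tracker of $B$
still has lag at least
\[
  \frac{3h_m}4-\tau A-3Cr\;\ge\;\frac{h_m}4\;\ge\;\frac r{2C}.
\]
The target is therefore at level $m+1$, with $h_{m+1}=r/(2Ck)$.

At level $k$, apply Lemma~\ref{lem:fork} repeatedly with $r=h_k$. Outcome~(ii) is now
impossible, so we stop after a bounded number of applications. The whole procedure takes
bounded time, keeps $D$ bounded below, and ends with some tracker farther than $A$. None
of the constants depends on $d$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For accurate enough sensors, we have determined when a deterministic team can do without
the speed advantage that relative error demands of a lone tracker. Among dimensions
$d\ge2$, this is possible exactly when $d=2$ and $k\ge3$. For three equally fast trackers
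in the plane, the best exponent of distance growth tends to $1/4$ as $\lam\to\infty$.

Several questions remain. Our planar strategy needs large $\lam$, and we do not know
whether some team succeeds for every $\lam>1$. We also do not know the best exponent for
fixed $\lam$, or for four or more trackers. The constant that our proof gives in
Theorem~\ref{thm:space} decays extremely fast with $k$, and the true tradeoff between team
size and speed is open. Finally, our lower bounds, like those of~\cite{ks}, apply to
deterministic trackers, and it would be interesting to know whether randomization changes
the picture.

\end{document}
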